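\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}

\title{When Randomized Langevin Monte Carlo Meets Feedback:\\ A Short Proof of Non-asymptotic Error Bounds\\ beyond Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized Langevin Monte Carlo (RLMC) and its splitting variant (RSLMC) are first order samplers that need only a Lipschitz gradient. Under dissipativity and a log-Sobolev inequality, Wang and Yang proved for both a uniform-in-time error bound $O(\sqrt d\,h)$ in $\CW_2$-distance. We give a short proof of their theorem. A Langevin diffusion is started at equilibrium and pulled toward the algorithm by a linear feedback of constant gain. The feedback keeps it close to the algorithm, and the log-Sobolev inequality keeps its law close to the target. The argument needs neither a finite-time convergence theorem nor the $\CW_2$-ergodicity of the diffusion, and the factor exponential in the log-Sobolev constant becomes linear. It also proves their theorem for gradients of superlinear growth, with a smaller power of the dimension.
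\end{abstract}

\noindent\textbf{Keywords:} randomized Langevin Monte Carlo, log-Sobolev inequality, generalized coupling, non-asymptotic error bound.

\noindent\textbf{MSC Classification:} 60H35, 60H10, 65C30.

\section{Introduction}

A standard way to sample from a distribution $\pi(\mathrm dx)\propto e^{-U(x)}\dd x$ on $\R^d$, with $d$ large, is to discretize the Langevin diffusion
\begin{equation}\label{eq:sde}
\mathrm dX_t=F(X_t)\dd t+\sqrt2\dd W_t,\qquad F:=-\nabla U,
\end{equation}
which leaves $\pi$ invariant. One then asks how far the law of the $n$-th iterate is from $\pi$, in terms of the stepsize $h$ and the dimension $d$. When $U$ is not convex, nearby trajectories can separate, and the difficulty is to keep discretization errors from growing with time.

\subsection{Randomized sampling algorithms and their known analyses}

Let $t_n:=nh$, and let $\tau_1,\tau_2,\dots$ be uniform on $(0,1)$. These variables, the Brownian motion $W$ and the initial value $Y_0=x_0\sim\nu$ are independent. For $\ell\in\{0,1\}$ put
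\begin{equation}\label{eq:scheme}
\begin{aligned}
Y^\tau_{n+1}&=Y_n+\ell\,\tau_{n+1}hF(Y_n)+\sqrt2\,(W_{t_n+\tau_{n+1}h}-W_{t_n}),\\
Y_{n+1}&=Y_n+hF(Y^\tau_{n+1})+\sqrt2\,(W_{t_{n+1}}-W_{t_n}).
\end{aligned}
\end{equation}
The case $\ell=1$ is RLMC, the randomized midpoint method \cite{SL,HBE}. The case $\ell=0$ is the RSLMC algorithm of Wang and Yang \cite{WY}.

For strongly convex $U$ with Lipschitz gradient, RLMC has error $O(\sqrt d\,h)$ \cite{HBE,YKD}. In that setting the Euler scheme is now known to achieve the same order \cite{PW}, and Heun's method a higher one \cite{CCLZ}. The main theorem of \cite{WY} replaces convexity by dissipativity and a log-Sobolev inequality (LSI). It states that, for both values of $\ell$,
\begin{equation}\label{eq:WY}
\CW_2(\cL(Y_n),\pi)\le C_1\sqrt d\,h+C_2\sqrt d\,e^{-\lambda nh},\qquad n\in\N,
\end{equation}
with dimension-free constants.

We know of two routes to bounds of this order under LSI. The proof in \cite{WY} estimates moments and increments of the diffusion, moments of the scheme, and weak and strong local errors. It feeds these into a finite-time convergence theorem from \cite{YW}. It then restarts on successive time blocks, in the manner of \cite{DE}, using the $\CW_2$-ergodicity theorem of F.-Y.~Wang \cite{Wang}. That theorem rests in turn on a log-Harnack inequality, entropy decay and Talagrand's inequality. The second route is the shifted composition method of Altschuler and Chewi \cite{AC}, which treats RLMC and was extended to tamed schemes in \cite{LN}. It combines local errors, optimized shifts and regularity estimates for the kernels. The outcome is a bound in the stronger Kullback--Leibler divergence, which grows with the time horizon and must be combined with a convergence result for \eqref{eq:sde}.

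Both routes first compare the algorithm with an exact solution on a finite interval. This suggests a question.

\medskip
\noindent\textbf{(Q).} \emph{Can \eqref{eq:WY} be proved directly, for all times at once, without such a comparison?}
\medskip

We show that it can, by following a single auxiliary process
\begin{equation}\label{eq:feedback}
\mathrm dZ_t=\big(F(Z_t)+2a(\hat Y_t-Z_t)\big)\dd t+\sqrt2\dd W_t,\qquad Z_0\sim\pi,
\end{equation}
where $\hat Y$ interpolates the algorithm and $a$ is a constant.

The individual ideas have precedents. Adding a feedback drift and paying for it by Girsanov's theorem is the method of generalized coupling \cite{Hairer,ATW,KS}. It was applied to numerical schemes in \cite{HT}, and it underlies \cite{AC}, which is the work closest to our argument. That LSI damps the entropy created by a drift error is the principle of \cite{VW}. That the randomized quadrature error is centered is the basis of the analyses in \cite{SL,HBE,WY}. Our contribution is to let the feedback and the damping act at the same time, on a process started from $\pi$. The two processes then never have to meet, and no time horizon has to be chosen.

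\subsection{Contributions of this work}

\begin{itemize}
\item We prove \eqref{eq:WY} for RLMC and RSLMC under the hypotheses of \cite{WY}, on a stepsize range containing theirs (Theorem \ref{thm:main}). The whole proof is Section \ref{sec:proofs}. Its outside inputs are Girsanov's theorem and the three textbook facts \eqref{eq:DV}--\eqref{eq:T2}.
\item With $L$ the Lipschitz constant and $\rho$ the LSI constant, the factor in $C_1$ that exceeds $e^{12\rho L}$ in \cite{WY} is replaced by one linear in $\rho L$.
\item The same argument proves the theorem of \cite{WY} on projected schemes, and lowers its dimension factor from $d^{(11\gamma+2)/4}$ to $d^{(8\gamma+2)/4}$ (Theorem \ref{thm:proj}).
\end{itemize}

Section \ref{sec:stab} states a stability estimate for \eqref{eq:sde}, and Section \ref{sec:main} states the main results. Sections \ref{sec:proofs} and \ref{sec:proofs2} contain the proofs, and Section \ref{sec:concl} concludes. The appendix checks that our estimates also give \eqref{eq:WY} with the particular constants printed in \cite{WY}.

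\section{Stability of the Langevin dynamics without log-concavity}\label{sec:stab}

\subsection{Notation}

For a random vector $V$ we write $\cL(V)$ for its law, $\|V\|_q:=(\E|V|^q)^{1/q}$ and $\|V\|:=\|V\|_2$. The semigroup of \eqref{eq:sde} is $p_t$, relative entropy with respect to $\pi$ is $H(\cdot\,|\,\pi)$, and $\pi(f):=\int f\dd\pi$.

Put $w:=\CW_2(\nu,\pi)$. Choose $Z_0\sim\pi$ with $\|x_0-Z_0\|=w$, the pair $(x_0,Z_0)$ being independent of $W$ and the $\tau_n$. Let $\CF_t$ be generated by $x_0$, $Z_0$, $(W_s)_{s\le t}$ and those $\tau_n$ with $t_n\le t$. Let $\CF_{t_n-}$ be defined like $\CF_{t_n}$ but without $\tau_n$. Thus $W$ is an $(\CF_t)$-Brownian motion, and each $\tau_n$ is revealed only at the end of its step.

\subsection{Stability under a log-Sobolev inequality}

\begin{assumption}\label{ass:osl}
The drift $F$ is locally Lipschitz, and $\langle x-y,F(x)-F(y)\rangle\le L|x-y|^2$ for some $L>0$ and all $x,y\in\R^d$.
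\end{assumption}

\begin{assumption}\label{ass:lsi}
There is $\rho>0$ such that $\pi(f^2\log f^2)\le\rho\,\pi(|\nabla f|^2)$ for all $f\in C^1_b(\R^d)$ with $\pi(f^2)=1$.
\end{assumption}

We use the Donsker--Varadhan formula and two classical consequences of Assumption \ref{ass:lsi}, namely hypercontractivity \cite{Gross}, \cite[Theorem 5.2.3]{BaGL} and Talagrand's inequality \cite{OV,BoGL}. For every probability measure $\alpha$ and bounded measurable $f\ge0$, they read
\begin{align}
H(\alpha|\pi)&=\sup\{\alpha(g)-\log\pi(e^g):\ g\text{ bounded and measurable}\},\label{eq:DV}\\
\pi\big((p_tf)^q\big)&\le\pi(f^2)^{q/2}\quad\text{for }q=1+e^{4t/\rho},\label{eq:hyper}\\
\CW_2^2(\alpha,\pi)&\le\rho\,H(\alpha|\pi).\label{eq:T2}
\end{align}

The first statement says that the dynamics forgets a drift error at an exponential rate.

\begin{lemma}[Entropy cost of a drift error]\label{lem:entropy}
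Let Assumptions \ref{ass:osl} and \ref{ass:lsi} hold. Let $\mathrm dZ_t=(F(Z_t)+u_t)\dd t+\sqrt2\dd W_t$, where $u$ is progressively measurable and $t\mapsto\|u_t\|^2$ is locally integrable. Then $H_t:=H(\cL(Z_t)|\pi)$ satisfies
\begin{equation}\label{eq:entropy}
H_t\le e^{-2(t-s)/\rho}H_s+\frac12\int_s^te^{-2(t-v)/\rho}\|u_v\|^2\dd v,\qquad 0\le s\le t.
\end{equation}
\end{lemma}

Formally, \eqref{eq:entropy} is the Fokker--Planck computation of \cite{VW}. We prove it by duality, so that no regularity of densities is needed. The next statement allows centered jumps as well. Throughout,
\[
a:=L\vee\frac4\rho,\qquad\kappa:=\rho a=\rho L\vee4 .
\]

\begin{proposition}[Uniform-in-time stability]\label{prop:stab}
Let Assumptions \ref{ass:osl} and \ref{ass:lsi} hold, and let $w<\infty$. Suppose that
\begin{equation}\label{eq:pert}
\hat Y_t=x_0+\int_0^t\big(F(\hat Y_v)+r_v\big)\dd v+\sqrt2\,W_t+\sum_{0<t_n\le t}\xi_n .
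\end{equation}
Here $r$ is adapted, with paths bounded and continuous on each $[t_n,t_{n+1})$, and $\xi_n$ is $\CF_{t_n}$-measurable with $\E[\xi_n|\CF_{t_n-}]=0$. If $\varepsilon\ge0$ satisfies
\begin{equation}\label{eq:eps}
\frac1{a^2}\sup_t\|r_t\|^2+\Big(1+\frac1{ah}\Big)\sup_n\|\xi_n\|^2\le\varepsilon^2,
\end{equation}
then for all $t\ge0$,
\[
\CW_2(\cL(\hat Y_t),\pi)\le(1+\kappa)\,\varepsilon+(1+2\sqrt\kappa)\,e^{-t/\rho}\,w .
\]
\end{proposition}

\section{Main results}\label{sec:main}

As in \cite{WY}, the constants in all assumptions are understood to be independent of $d$. The following condition is used only to bound moments.

\begin{assumption}\label{ass:diss}
There are $\mu,\mu'>0$ such that $\langle x,F(x)\rangle\le-\mu|x|^2+\mu'd$ for all $x\in\R^d$.
\end{assumption}

The divergence theorem for the field $xe^{-U(x)}$ on a centered ball $B$ gives $\int_B(d+\langle x,F(x)\rangle)\dd\pi\ge0$. Letting $B$ grow, we get from Assumption \ref{ass:diss} that
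\begin{equation}\label{eq:pimoment}
\pi(|x|^2)\le md,\qquad w\le\|x_0\|+\sqrt{md},\qquad\text{where } m:=(1+\mu')/\mu .
\end{equation}

\subsection{Error bounds for randomized (splitting) Langevin Monte Carlo}

\begin{assumption}\label{ass:lip}
For all $x,y\in\R^d$, $|F(x)-F(y)|\le L|x-y|$.
\end{assumption}

This implies Assumption \ref{ass:osl}. Following \cite{WY}, fix $L'$ with $|F(0)|\le L'\sqrt d$. Assumption \ref{ass:diss} at $x=F(0)/(2L)$ shows that $L'=2\sqrt{L\mu'}$ is always possible.

\begin{proposition}[Second moments of R(S)LMC]\label{prop:mom}
Let Assumptions \ref{ass:diss} and \ref{ass:lip} hold, let $h\le\mu/(5L^2)$ and let $\E|x_0|^2\le\sigma d$. Then for $\ell\in\{0,1\}$ and all $n\ge0$,
\[
\|Y_n\|^2\le Md,\qquad M:=\sigma\vee\frac{4+2\mu'+4L'^2h}{\mu}.
\]
\end{proposition}

\begin{theorem}[Main result for R(S)LMC]\label{thm:main}
Let Assumptions \ref{ass:lsi}, \ref{ass:diss} and \ref{ass:lip} hold, let $h\le\mu/(5L^2)$ and let $\E|x_0|^2\le\sigma d$. Put $G:=L\sqrt M+L'+\sqrt L$. Then for $\ell\in\{0,1\}$ and all $n\ge0$,
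\[
\CW_2(\cL(Y_n),\pi)\le3(1+\kappa)\,G\sqrt d\,h+(1+2\sqrt\kappa)(\sqrt\sigma+\sqrt m)\sqrt d\,e^{-nh/\rho}.
\]
\end{theorem}

The constant $G$ is independent of $d$ and $n$, and bounded over the admissible $h$. So this is \eqref{eq:WY}, and $\widetilde O(\sqrt d/\epsilon)$ iterations reach accuracy $\epsilon$. The stepsize condition of \cite{WY} includes $h\le\mu/((5+16\ell^2)L^2)$ and hence implies ours. Their decay rate $\lambda$ is smaller than $1/\rho$, while their $C_2$ has no factor $\sqrt\kappa$. The appendix recovers that choice of constants too. Table \ref{tab} compares the proofs.

\begin{table}[ht]
\centering\small
\caption{Routes to first order error bounds under LSI and a Lipschitz gradient.}\label{tab}
\begin{tabular}{llp{4.7cm}p{4.7cm}}
\toprule
&Algorithms&Finite-time comparison with \eqref{eq:sde}&Long-time argument\\
\midrule
\cite{AC}&RLMC&local errors, shifted composition, kernel regularity&convergence of \eqref{eq:sde}, choice of a horizon\\
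\cite{WY}&RLMC, RSLMC&local errors, mean-square convergence theorem&$\CW_2$-ergodicity via log-Harnack, restarts on time blocks\\
This work&RLMC, RSLMC&none&Gronwall's inequality and Lemma \ref{lem:entropy}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Error bounds for the modified algorithms}

\begin{assumption}\label{ass:poly}
There are $L_2,L_2',\gamma>0$ such that $|F(0)|\le L_2'\sqrt d$ and
\[
|F(x)-F(y)|\le L_2(1+|x|^\gamma+|y|^\gamma)|x-y|,\qquad x,y\in\R^d.
\]
\end{assumption}

Fix $\vartheta>0$, and let $\cT$ be the projection onto the centered ball of radius $R:=\vartheta(d/h)^{1/(2\gamma+2)}$. The projected algorithms pR(S)LMC of \cite{WY} start from $\bar Y_0=x_0$ and are given by
\begin{equation}\label{eq:pscheme}
\begin{aligned}
\bar Y^\tau_{n+1}&=\bar Y_n+\ell\,\tau_{n+1}hF(\cT\bar Y_n)+\sqrt2\,(W_{t_n+\tau_{n+1}h}-W_{t_n}),\\
\bar Y_{n+1}&=\cT\bar Y_n+hF(\cT\bar Y^\tau_{n+1})+\sqrt2\,(W_{t_{n+1}}-W_{t_n}).
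\end{aligned}
\end{equation}

\begin{theorem}[Main result for pR(S)LMC]\label{thm:proj}
Let Assumptions \ref{ass:osl}, \ref{ass:lsi}, \ref{ass:diss} and \ref{ass:poly} hold, let $h\le\mu^{-1}\wedge d^{-\gamma}$, and let $\E|x_0|^{2p}\le\sigma_pd^p$ for every $p\in\N$. There is $\bar C$, independent of $d$, $h$ and $n$, such that for $\ell\in\{0,1\}$ and all $n\ge0$,
\[
\CW_2(\cL(\bar Y_n),\pi)\le\bar C\,d^{2\gamma+1/2}h+(1+2\sqrt\kappa)(\sqrt{\sigma_1}+\sqrt m)\sqrt d\,e^{-nh/\rho}.
\]
\end{theorem}

This contains the corresponding theorem of \cite{WY}, which has the power $d^{(11\gamma+2)/4}$ and a decay rate below $1/\rho$.

\subsection{Technical overview}

\textbf{Step 1.} A step of \eqref{eq:scheme} is its average over $\tau_{n+1}$ plus a centered remainder. This puts the algorithm in the form \eqref{eq:pert}, with $\|r_t\|=O(\sqrt d\,h)$ and $\|\xi_n\|=O(\sqrt d\,h^{3/2})$.

\textbf{Step 2.} With $Z$ as in \eqref{eq:feedback}, the noise cancels in $\hat Y-Z$ and the feedback outweighs the nonconvexity. The jumps add in mean square, so $\|\hat Y_t-Z_t\|=O(\sqrt d\,h)$ up to a transient.

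\textbf{Step 3.} The feedback drift is then itself of size $O(\sqrt d\,h)$. By Lemma \ref{lem:entropy} and \eqref{eq:T2}, so is $\CW_2(\cL(Z_t),\pi)$, again up to a transient.

\section{Proofs for randomized (splitting) Langevin Monte Carlo}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:entropy}}

Let $g$ be bounded and measurable, and put $\varphi:=p_{t-s}e^{g/2}$ and $q:=1+e^{4(t-s)/\rho}$. Suppose first that $\int_s^t|u_v|^2\dd v$ is bounded. Girsanov's theorem removes the drift $u$ and gives
\[
\varphi(Z_s)=\E\Big[\exp\Big(\frac12g(Z_t)-\frac1{\sqrt2}\int_s^t\langle u_v,\mathrm dW_v\rangle-\frac14\int_s^t|u_v|^2\dd v\Big)\,\Big|\,\CF_s\Big].
\]
By Jensen's inequality, as in the easy half of the variational formula of \cite{BD},
\begin{equation}\label{eq:BD}
\E g(Z_t)\le2\,\E\log\varphi(Z_s)+\frac12\int_s^t\|u_v\|^2\dd v .
\end{equation}
For general $u$, switch $u$ off once $\int_s^\cdot|u_v|^2\dd v$ reaches $N$. The resulting process equals $Z$ on $[s,t]$ with probability tending to one as $N\to\infty$. Since $g$ is bounded, \eqref{eq:BD} still holds.

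By \eqref{eq:DV} for the function $q\log\varphi$, and then \eqref{eq:hyper},
\[
q\,\E\log\varphi(Z_s)\le H_s+\log\pi(\varphi^q)\le H_s+\tfrac q2\log\pi(e^g).
\]
Insert this in \eqref{eq:BD}, subtract $\log\pi(e^g)$ and take the supremum over $g$:
\begin{equation}\label{eq:oneshot}
H_t\le\frac{2}{1+e^{4(t-s)/\rho}}\,H_s+\frac12\int_s^t\|u_v\|^2\dd v .
\end{equation}
The coefficient of $H_s$ is at most $e^{-2(t-s)/\rho}$. Applying \eqref{eq:oneshot} along a partition of $[s,t]$ and letting the mesh tend to zero gives \eqref{eq:entropy}. \qed

\subsection{Proof of Proposition \ref{prop:stab}}

Define $D$ path by path. It starts at $D_0=x_0-Z_0$, jumps by $\xi_n$ at $t_n$, and between grid points solves the ordinary differential equation
\[
\dot D=F(\hat Y)-F(\hat Y-D)-2aD+r .
\]
By Assumption \ref{ass:osl} and $L\le a$,
\[
\frac{\mathrm d}{\mathrm dt}|D|^2\le-2a|D|^2+2|D||r|\le-a|D|^2+\frac{|r|^2}a .
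\]
In particular $D$ exists for all time and is adapted. The left limit $D_{t_n-}$ is $\CF_{t_n-}$-measurable, so $\|D_{t_n}\|^2=\|D_{t_n-}\|^2+\|\xi_n\|^2$. Gronwall's inequality and $\sum_{j\ge0}e^{-ajh}\le1+\frac1{ah}$ give
\begin{equation}\label{eq:D}
\|D_t\|^2\le e^{-at}w^2+\frac1a\int_0^te^{-a(t-v)}\|r_v\|^2\dd v+\sum_{0<t_n\le t}e^{-a(t-t_n)}\|\xi_n\|^2\le e^{-at}w^2+\varepsilon^2 .
\end{equation}

The process $Z:=\hat Y-D$ has no jumps and solves \eqref{eq:feedback}. Apply Lemma \ref{lem:entropy} with $u=2aD$ and $H_0=0$. By \eqref{eq:T2} and $a-2/\rho\ge a/2$,
\[
\CW_2^2(\cL(Z_t),\pi)\le2\rho a^2\int_0^te^{-2(t-v)/\rho}\big(e^{-av}w^2+\varepsilon^2\big)\dd v\le4\kappa\,e^{-2t/\rho}w^2+\kappa^2\varepsilon^2 .
\]
The claim follows from $\CW_2(\cL(\hat Y_t),\pi)\le\|D_t\|+\CW_2(\cL(Z_t),\pi)$. \qed

\subsection{Proof of Proposition \ref{prop:mom}}

Letting $|x|\to\infty$ in Assumptions \ref{ass:diss} and \ref{ass:lip} shows $\mu\le L$, so $\mu h\le Lh\le\frac15$. Put
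\[
b_n^2:=h^2\|F(Y_n)\|^2+2dh,\qquad\delta_n:=F(Y^\tau_{n+1})-F(Y_n).
\]
Thus $b_n$ is the norm of an Euler increment, and $Y_{n+1}-Y_n$ is that increment plus $h\delta_n$. Since $\|Y^\tau_{n+1}-Y_n\|^2=\frac\ell3h^2\|F(Y_n)\|^2+dh$, we have
\begin{equation}\label{eq:delta}
\|\delta_n\|^2\le\tfrac12L^2b_n^2 .
\end{equation}
Using Assumption \ref{ass:diss}, and then $b_n^2\le2L^2h^2\|Y_n\|^2+2L'^2dh^2+2dh$, we obtain
\begin{align*}
\|Y_{n+1}\|^2&=\|Y_n\|^2+2h\,\E\langle Y_n,F(Y_n)\rangle+2h\,\E\langle Y_n,\delta_n\rangle+\|Y_{n+1}-Y_n\|^2\\
&\le(1-2\mu h)\|Y_n\|^2+2\mu'dh+\big(L^2h^2\|Y_n\|^2+\tfrac12b_n^2\big)+\big(\tfrac65b_n\big)^2\\
&\le(1-2\mu h+5L^2h^2)\|Y_n\|^2+(4+2\mu'+4L'^2h)\,dh\\
&\le(1-\mu h)\|Y_n\|^2+\mu h\,Md .
\end{align*}
The claim follows by induction. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

For $t\in[t_n,t_{n+1})$ define
\begin{align*}
P_t&:=Y_n+\ell(t-t_n)F(Y_n)+\sqrt2\,(W_t-W_{t_n}),\\
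\hat Y_t&:=Y_n+\int_{t_n}^tF(P_v)\dd v+\sqrt2\,(W_t-W_{t_n}).
\end{align*}
Neither path involves $\tau_{n+1}$, and $Y^\tau_{n+1}=P_{t_n+\tau_{n+1}h}$. Hence $\hat Y_{t_n}=Y_n$, and \eqref{eq:pert} holds with
\[
r_t=F(P_t)-F(\hat Y_t),\qquad
\xi_{n+1}=hF(Y^\tau_{n+1})-\int_{t_n}^{t_{n+1}}F(P_v)\dd v=h\delta_n-\E[h\delta_n|\CF_{t_{n+1}-}].
\]

Proposition \ref{prop:mom} gives $\|F(Y_n)\|^2+Ld\le G^2d$. As $Lh\le\frac15$, it follows that $Lb_n^2\le2G^2dh$ and $Lb_n\le G\sqrt d$. Using $\|P_v-Y_n\|\le b_n$ and \eqref{eq:delta}, we find
\begin{align*}
\|r_t\|&\le L\int_{t_n}^t\|F(P_v)-\ell F(Y_n)\|\dd v\le Lh\big(Lb_n+\|F(Y_n)\|\big)\le2LG\sqrt d\,h,\\
\|\xi_{n+1}\|^2&\le h^2\|\delta_n\|^2\le LG^2dh^3 .
\end{align*}
Since $a\ge L$, the left side of \eqref{eq:eps} is at most $(5+Lh)G^2dh^2$. Proposition \ref{prop:stab} with $\varepsilon=3G\sqrt d\,h$, together with \eqref{eq:pimoment}, proves the theorem. \qed

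\section{Proofs for the modified algorithms}\label{sec:proofs2}

Here $C$ and the constants implied by $\lesssim$ may depend on the exponent $q$ and on the constants in Theorem \ref{thm:proj}, but not on $d$, $h$ or $n$. The map $\cT$ is $1$-Lipschitz and $|\cT x|\le|x|$. From $h\le d^{-\gamma}\le1$ we get $R+R^{\gamma+1}\lesssim\sqrt{d/h}$ and $R^\gamma\lesssim h^{-1/2}$. Hence
\begin{equation}\label{eq:T1}
h|F(\cT x)|\lesssim\sqrt{dh},\qquad|F(\cT x)-F(\cT y)|\lesssim h^{-1/2}|x-y|.
\end{equation}
Since $\cT x=x$ for $|x|\le R$, we also have
\begin{equation}\label{eq:T3}
|x-\cT x|\le|x|\,(|x|/R)^{4\gamma+4}\lesssim d^{-2}h^2|x|^{4\gamma+5}.
\end{equation}

\subsection{Moments of pR(S)LMC}

Write $\E_n:=\E[\,\cdot\,|\CF_{t_n}]$, $y:=\cT\bar Y_n$ and $\Delta:=\bar Y_{n+1}-y$. For every even $q\ge2$, the first and second bounds in \eqref{eq:T1} give in turn
\begin{equation}\label{eq:incr}
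\E_n|\Delta|^q+\E_n|\bar Y^\tau_{n+1}-\bar Y_n|^q\lesssim(dh)^{q/2},\qquad|\E_n\Delta-hF(y)|\lesssim h\sqrt d .
\end{equation}
By Taylor's formula, Assumption \ref{ass:diss} and Young's inequality,
\begin{align*}
\E_n|y+\Delta|^q&\le|y|^q+q|y|^{q-2}\langle y,\E_n\Delta\rangle+C\,\E_n\big[|y|^{q-2}|\Delta|^2+|\Delta|^q\big]\\
&\le(1-q\mu h)|y|^q+Ch\big(|y|^{q-1}\sqrt d+|y|^{q-2}d+d^{q/2}\big)\\
&\le(1-\mu h)|y|^q+Chd^{q/2}.
\end{align*}
As $|y|\le|\bar Y_n|$ and $\mu h\le1$, induction gives $\|\bar Y_n\|_q\lesssim\sqrt d$ for every $q$.

\subsection{Proof of Theorem \ref{thm:proj}}

If $\|V\|_q+\|V'\|_q\lesssim\sqrt d$ for every $q$, then Assumption \ref{ass:poly}, \eqref{eq:T3} and H\"older's inequality give
\begin{equation}\label{eq:rules}
\begin{gathered}
\|F(V)\|_q\lesssim d^{(\gamma+1)/2},\qquad\|V-\cT V\|_q\lesssim d^{2\gamma+1/2}h^2,\\
\|F(V)-F(V')\|\lesssim d^{\gamma/2}\|V-V'\|_4 .
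\end{gathered}
\end{equation}
For $t\in[t_n,t_{n+1})$ define
\begin{align*}
P_t&:=\bar Y_n+\ell(t-t_n)F(\cT\bar Y_n)+\sqrt2\,(W_t-W_{t_n}),\\
\hat Y_t&:=\bar Y_n+\int_{t_n}^t\Big(F(\cT P_v)+\frac{\cT\bar Y_n-\bar Y_n}h\Big)\dd v+\sqrt2\,(W_t-W_{t_n}).
\end{align*}
As in Section \ref{sec:pfmain}, $\hat Y_{t_n}=\bar Y_n$, and \eqref{eq:pert} holds with
\[
r_t=F(\cT P_t)-F(\hat Y_t)+\frac{\cT\bar Y_n-\bar Y_n}h,\qquad\xi_{n+1}=h\bar\delta_n-\E[h\bar\delta_n|\CF_{t_{n+1}-}],
\]
where $\bar\delta_n:=F(\cT\bar Y^\tau_{n+1})-F(\cT\bar Y_n)$. By \eqref{eq:T1}, $\|P_t\|_q\lesssim\sqrt d$. The first line of \eqref{eq:rules} then gives
\[
\|\hat Y_t-\cT P_t\|_q\le\|\hat Y_t-P_t\|_q+\|P_t-\cT P_t\|_q\lesssim d^{(\gamma+1)/2}h+d^{2\gamma+1/2}h^2\lesssim d^{\gamma+1/2}h\le\sqrt d .
\]
So \eqref{eq:rules} applies to $\hat Y_t$ too. Together with \eqref{eq:incr}, it yields
\[
\|r_t\|\lesssim d^{\gamma/2}d^{\gamma+1/2}h+d^{2\gamma+1/2}h,\qquad\|\xi_{n+1}\|\le h\|\bar\delta_n\|\lesssim d^{(\gamma+1)/2}h^{3/2}.
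\]
Thus \eqref{eq:eps} holds with $\varepsilon=Cd^{2\gamma+1/2}h$. Proposition \ref{prop:stab} and \eqref{eq:pimoment} finish the proof. \qed

\section{Conclusion and future work}\label{sec:concl}

Both main theorems of \cite{WY} follow from one stability estimate, Proposition \ref{prop:stab}. The algorithm enters only through a drift error and a centered jump, and both can be read off from its definition. The proposition uses neither dissipativity nor a global Lipschitz bound. It would be interesting to know whether it can be combined with the correctors of \cite{PW,CCLZ} to carry their bounds for deterministic schemes over to the LSI setting.

\appendix
\section{The constants printed in \cite{WY}}

Nothing above depends on this appendix. We check that, under the hypotheses of Theorem \ref{thm:main}, the estimates of Section \ref{sec:proofs} give \eqref{eq:WY} with the very constants of \cite{WY}. These are $\lambda=1/\Theta$ and
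\begin{gather*}
\Theta=\frac\rho2(1+\log\cK)+\frac1L,\qquad\cK=\Big(\frac{2\rho L}{1-e^{-2L}}\Big)^{1/2}e^{4/\rho}\vee e^{2L+2/\rho},\\
C_1=e^{1+12L\Theta}\big(K_1+K_2(\mathcal M_2+\sigma)\big)^{1/2},\qquad C_2=\sqrt2\,e\,(\mathcal M_1+\mathcal M_2+4\sigma)^{1/2}.
\end{gather*}
Of the remaining quantities we need only the following bounds, which are immediate from their definitions:
\[
\mathcal M_1\ge m,\qquad\mathcal M_2\ge\frac{20+2\mu'+4L'^2h}\mu,\qquad K_1\ge40L^2+4L^2L'^2,\qquad K_2\ge80L^3 .
\]

\emph{Lower bounds for the constants.} Let $\bar x$ be the mean of $\pi$. LSI implies the Poincar\'e inequality with constant $\rho/2$ \cite[Proposition 5.1.3]{BaGL}, so integration by parts gives
\[
d=\pi\big(\langle x-\bar x,\nabla U(x)-\nabla U(\bar x)\rangle\big)\le L\,\pi(|x-\bar x|^2)\le L\rho d/2 .
\]
Hence $\rho L\ge2$ and $a\le2L$. Also $\cK^2\ge2\rho L$ and $\cK^2\ge\rho e^{8/\rho}\ge8e$, so $\cK^2\ge2\kappa$. It follows that
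\begin{equation}\label{eq:Theta}
\Theta\ge\rho,\qquad e^{-a\Theta}\le e^{-4\Theta/\rho}\le\frac{e^{-2-4/\kappa}}{2\kappa},\qquad e^{2L\Theta}\ge\cK^2\ge1\vee\frac1L .
\end{equation}
Since $\mathcal M_2+\sigma\ge M$ and $\mathcal M_2\ge2m$, we obtain
\begin{equation}\label{eq:Clower}
\begin{gathered}
C_1\ge2e^{1+4L\Theta}(L+L'^2+L^2M)^{1/2}\ge3e^{4L\Theta}G,\\
C_2\ge e(\sqrt M+\sqrt m),\qquad C_2\ge\sqrt3\,e(\sqrt\sigma+\sqrt m).
\end{gathered}
\end{equation}

\emph{The case $t=nh\le\Theta$.} The moment bounds alone give
\[
\CW_2(\cL(Y_n),\pi)\le(\sqrt M+\sqrt m)\sqrt d\le C_2\sqrt d\,e^{-t/\Theta}.
\]

\emph{The case $t=nh>\Theta$.} Take $D$, $Z$ and $\varepsilon=3G\sqrt d\,h$ from Section \ref{sec:proofs}. Put $s:=a^{-1}\log(4\kappa)$, so that $s\le\Theta$ by \eqref{eq:Theta}. Use \eqref{eq:oneshot} on $[0,s]$ and on $[s,\Theta]$, and \eqref{eq:entropy} on $[\Theta,t]$, each time with $u=2aD$ and \eqref{eq:D}. This gives
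\[
\rho H_t\le\Big(4\kappa e^{-4(\Theta-s)/\rho}+2\kappa e^{-as}+4\kappa e^{-a\Theta}\Big)e^{-2(t-\Theta)/\rho}w^2+(2\kappa a\Theta+\kappa^2)\varepsilon^2 .
\]
By \eqref{eq:Theta} and $\kappa\ge4$, the first bracket is at most
\[
2e^{-2}(4\kappa/e)^{4/\kappa}+\tfrac12+2e^{-2}\le32e^{-3}+\tfrac12+2e^{-2}<2.4 .
\]
Moreover $\kappa\le a\Theta$, and \eqref{eq:D} and \eqref{eq:Theta} give $\|D_t\|\le0.14\,e^{-(t-\Theta)/\rho}w+\varepsilon$. Since $\sqrt{2.4}+0.14<\sqrt3$,
\[
\CW_2(\cL(Y_n),\pi)\le\|D_t\|+\sqrt{\rho H_t}\le(1+2a\Theta)\varepsilon+\sqrt3\,e^{-(t-\Theta)/\rho}w\le e^{4L\Theta}\varepsilon+\sqrt3\,e^{1-t/\Theta}w .
\]
By \eqref{eq:pimoment} and \eqref{eq:Clower}, this is at most $C_1\sqrt d\,h+C_2\sqrt d\,e^{-\lambda nh}$. \qed

\end{document}
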